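# Conic separation of small data sets: the worst case of proximal-feasibility restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astorino, Gaudioso and Seeger look for a largest angle homogeneous separator of two finite sets with a proximal method that stops after $O(\delta^{-2})$ iterations, where $\delta$ is the tolerance on the step. This work determines how the worst case depends on the number $m$ of data points. The tradeoff and proximity parameters are fixed, the initial cost is at most the tradeoff parameter, and the dimension is unrestricted. For large $m$ and small $\delta$, the worst-case number of iterations is of order
$$\min\{\delta^{-2},\,2^{\Theta(m)}\delta^{-1}\}.$$
Hence $\Theta(\log(1/\delta))$ points are necessary and sufficient to reach the order $\delta^{-2}$. The slow instances are rational and strictly separable, and their encoding length is polylogarithmic in $1/\delta$. The lower bound extends to the DC approach when its penalty parameter is at least the tradeoff parameter.

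*Mathematics Subject Classification:* 90C26, 90C60, 90C20.

*Key words:* Conical separation, revolution cone, proximal point techniques, DC optimization, worst-case complexity.

## 1 Introduction

An iteration bound can be sharp for a class of functions and still be pessimistic for every instance that is short enough to write down. This paper examines that possibility for a method of conic separation due to Astorino, Gaudioso and Seeger [3].

Let $\mathcal A=\{a_1,\dots,a_p\}$ and $\mathcal B=\{b_1,\dots,b_q\}$ be disjoint subsets of $\mathbb R^n$. A unit vector $y$ and a scalar $s\in[0,1]$ define a *homogeneous separator* if
$$a_i^Ty\ge\|a_i\|s\quad\text{and}\quad b_j^Ty\le\|b_j\|s\qquad\text{for all } i,j.$$
The separator is *strict* if all these inequalities are strict. The corresponding revolution cone has axis $y$ and half-aperture angle $\arccos s$. To obtain a large angle, [3] minimizes
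$$h(y,s)=\gamma s+\sum_{i=1}^p\max\{0,\|a_i\|s-a_i^Ty\}+\sum_{j=1}^q\max\{0,b_j^Ty-\|b_j\|s\}$$
subject to $\|y\|=1$ and $0\le s\le1$. Here $\gamma>0$ is a tradeoff parameter.

The *proximal-feasibility restoration* method of [3, Section 4.2.1] uses a proximity parameter $\varrho>0$ and a tolerance $\delta>0$. An iteration from the axis $\bar y$ has two phases:

- One computes a solution $(\tilde y,\tilde s)$ to
$$\text{minimize } h(y,s)+\tfrac{\varrho}{2}\|y-\bar y\|^2\quad\text{subject to }\ \bar y^Ty=1,\ \ 0\le s\le 1, \tag{1}$$
and stops if $\|\tilde y-\bar y\|\le\delta$.
- Otherwise, one takes $y=\tilde y/\|\tilde y\|$ as the new axis and a minimizer of $h(y,\cdot)$ on $[0,1]$ as the new aperture coefficient.

The initial coefficient $s_0$ is obtained from the initial axis $y_0$ in the same way. All subproblems are solved exactly.

Each nonterminal iteration lowers the cost by more than $\varepsilon=\varrho\delta^2/2$, so there are at most $h(y_0,s_0)/\varepsilon$ of them; see the proof of [3, Proposition 4.5]. We fix $\gamma$ and $\varrho$ and let $\delta$ tend to zero, so that the stationarity residual $\varrho\delta$ of [3, Remark 4.6] also tends to zero.

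**Definition 1.1.** *$N(m,\delta)$ is the largest number of nonterminal iterations over all dimensions $n$, all data sets with $p+q\le m$, and all initial points with $\varepsilon<h(y_0,s_0)\le\gamma$.*

The first inequality is required in [3]. The second holds whenever the initial point is a separator.

**Theorem 1.2.** *There are an absolute constant $m_0$ and positive constants $c,C,\delta_0$, depending only on $\gamma$ and $\varrho$, such that*
$$c\,\min\Big\{\frac1{\delta^2},\frac{2^{m/m_0}}{\delta}\Big\}\ \le\ N(m,\delta)\ \le\ C\,\min\Big\{\frac1{\delta^2},\frac{3^{m}}{\delta}\Big\} \tag{2}$$
*for all $m\ge m_0$ and $0<\delta\le\delta_0$. The lower bound is achieved by runs with the following properties:*

*(a) The data admit a strict homogeneous separator, and every iterate is a homogeneous separator.*

*(b) The data, and a positive multiple of the initial axis, are rational with total encoding length polynomial in $\log(1/\delta)$.*

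Thus the order $\delta^{-2}$ already occurs with $O(\log(1/\delta))$ points, and it cannot occur with $o(\log(1/\delta))$ points. In particular, the exponent 2 cannot be lowered even at the price of a factor polynomial in the encoding length of the data. The result is asymptotic: the proof gives $m_0=10^9$, and the best base of the exponential in (2) is not determined.

The manifold proximal point algorithm of Chen, Deng, Ma and So [6] uses the same type of step as (1) and has the same quadratic upper bound. Such bounds are known to be essentially sharp for steepest descent (Cartis, Gould and Toint [5]) and for the DC algorithm (Abbaszadehpeivasti, de Klerk and Zamani [1]; see also Gratton and Toint [8]). Those examples use a new piece of the cost function for each iterate, so they do not settle the case of a polyhedral problem with few constraints. There is a reason to hope for more in that case: Ye [16] approximates a KKT point of a quadratic program with an effort that is polynomial in the dimension and nearly linear in the inverse accuracy.

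On the other hand, exponentially long runs on small inputs are known for the simplex method [10] and the $k$-means method [13], and computing KKT points of indefinite quadratic programs is CLS-complete [7]. These results do not address the exponent of $\delta$. To reach the exponent 2, one needs exponentially many steps, say $N$, in a bounded region, each of length at least of order $N^{-1/2}$. We are not aware of an earlier example of logarithmic size with this property, even for the projected gradient method in quadratic programming (cf. Corollary 5.2).

## 2 An upper bound in terms of the number of data points

The bound $N(m,\delta)\le2\gamma/(\varrho\delta^2)$ comes from [3]. The next proposition supplies the other half of the upper bound in (2).

**Proposition 2.1.** *For $\delta\le1$ one has $N(m,\delta)\le C\,3^m/\delta$, where $C$ depends only on $\gamma/\varrho$.*

*Proof.* Suppose that the $k$-th nonterminal iteration starts at $y_{k-1}$, computes $(\tilde y_k,\tilde s_k)$, and ends at $(y_k,s_k)$. Put $h_k=h(y_k,s_k)$ and $d_k=\|\tilde y_k-y_{k-1}\|>\delta$. Since $h$ is positively homogeneous and $\|\tilde y_k\|\ge1$,
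$$h_k\ \le\ \frac{h(\tilde y_k,\tilde s_k)}{\|\tilde y_k\|}\ \le\ h(\tilde y_k,\tilde s_k)\ \le\ h_{k-1}-\frac\varrho2d_k^2. \tag{3}$$
In particular $\gamma\tilde s_k<\gamma$, so the constraint $s\le1$ is inactive.

Let $\hat h$ equal $h$ for $s\ge0$ and $+\infty$ elsewhere. By optimality in (1), there is a scalar $\sigma_k$ such that
$$\xi_k:=\sigma_ky_{k-1}-\varrho(\tilde y_k-y_{k-1})\quad\text{satisfies}\quad(\xi_k,0)\in\partial\hat h(\tilde y_k,\tilde s_k).$$
As $\hat h$ is sublinear, this means that $\xi_k^Ty\le\hat h(y,s)$ everywhere, with equality at $(\tilde y_k,\tilde s_k)$. Hence
$$\sigma_k=\xi_k^Ty_{k-1}\le h_{k-1},\qquad \sigma_k=\xi_k^T\tilde y_k+\varrho d_k^2\ge0,$$
and therefore $\|\xi_k\|\le h_{k-1}+\varrho d_k$.

Define the *type* of iteration $k$ as the list of signs, at $(\tilde y_k,\tilde s_k)$, of $s$ and of the $p+q$ linear forms inside the maxima in $h$. There are at most $2\cdot3^m$ types, and the type determines the subdifferential of $\hat h$. So, if $j<k$ have the same type, then
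$$h_j\ \le\ \frac{h(\tilde y_j,\tilde s_j)}{\|\tilde y_j\|}\ =\ \xi_k^Ty_j\ \le\ h_{k-1}+\varrho d_k. \tag{4}$$

Let $j<k_1<k_2<\cdots$ be the iterations of one type, and put $D_i=(h_j-h_{k_i-1})/\varrho\in[0,\gamma/\varrho]$. By (4) one has $d_{k_i}\ge D_i$, and then (3) gives
$$D_{i+1}\ge D_i+\tfrac12\max\{\delta,D_i\}^2.$$
At most $1+2/\delta$ of the $D_i$ lie in $[0,\delta)$. For each integer $r\ge0$, at most $1+2/(2^r\delta)$ of them lie in $[2^r\delta,2^{r+1}\delta)$. Summing over the intervals that meet $[0,\gamma/\varrho]$, one gets $O(1/\delta)$ iterations of each type. □

**Remark 2.2.** The types are faces of a central arrangement of at most $m+1$ hyperplanes in $\mathbb R^{n+1}$. For fixed $n$ there are $O(m^n)$ of them, so the method makes $O(m^n/\delta)$ iterations. An example with order $\delta^{-2}$ iterations and logarithmically many points must therefore have growing dimension.

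## 3 A polytope with a long ridge

On suitable data, an iteration of the method amounts to a step $x\mapsto\Pi_P(\theta x)$, where $\theta>1$ and $\Pi_P$ is the projection onto a polytope. This is shown in Section 4. The present section builds a polytope on which such steps are slow.

It is useful to picture a train of wheels numbered $0,\dots,\ell$. Wheel $j$ has radius about $2^{-j/2}$ and turns twice as fast as wheel $j-1$. The joint position of the wheels traces a curve of length of order $1/w$, where $w=2^{-\ell/2}$. One more coordinate makes the norm increase along this curve with slope of order $w$. A sequence that follows the curve in steps of order $w$ needs about $w^{-2}$ steps. The difficulty is to prevent all shortcuts with only $O(\ell)$ linear constraints.

Several ingredients have precedents. Repeated frequency doubling occurs in Nesterov's Chebyshev–Rosenbrock function [9]. The radii are those of a snowflake embedding of the line [2], in the spirit of Whitney's arc of critical points [14]. The correction of chords by repeated halving is related to [4, 15]. The constraints in Section 3.2 describe the occupation measures of a Markov decision process, as in [11].

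### 3.1 The curve

Fix an integer $\ell\ge0$ and set
$$\nu=10^{-3},\quad\eta=10^{-5},\quad M=10^8,\quad w_j=2^{-j/2},\quad\Delta_j=2^{-j}/M,\quad w=w_\ell.$$
A *$j$-node* is an integer multiple of $\Delta_j$. Let $\mathcal F_j$ be the class of continuous functions on $\mathbb R$, scalar or vector valued, that have period $2^{-j}$ and are affine between consecutive $j$-nodes. Write $\mathbf u(\phi)=(\cos2\pi\phi,\sin2\pi\phi)$.

The wheels $W_j\in\mathcal F_j$ are defined recursively, starting from $\kappa_0=0$, by
$$W_j(k\Delta_j)=\begin{cases}w_j\,\mathbf u(k/M)&\text{if $k$ is even},\\ (w_j^2+\kappa_j)^{1/2}\,\mathbf u(k/M)&\text{if $k$ is odd}.\end{cases}$$
All edges of the polygon $W_j$ have the same length. Hence $Z_j=(W_0,\dots,W_j)$ covers the same distance $\lambda_j$ between any two consecutive $j$-nodes. The recursion is completed by $\kappa_{j+1}=\lambda_j^2/4$.

**Lemma 3.1.** *For every $j\ge0$ one has:*

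*(a) $\|Z_j(t)\|^2=2-2^{-j}$ at each $j$-node $t$.*

*(b) The edges of $W_j$ have length at least $6w_j/M$. Moreover, $6w_j/M\le\lambda_j\le10w_j/M$ and $\kappa_j\le50w_j^2/M^2$.*

*(c) $\|W_j(t)-w_j\mathbf u(2^jt)\|\le30w_j/M^2$ for all $t$.*

*(d) At each $j$-node, the central second differences of $W_j$ and $Z_j$ with step $\Delta_j$ have norms at most $90w_j/M^2$ and $130w_j/M^2$, respectively.*

*Proof.* Part (a) follows by induction. At the midpoint of two consecutive $j$-nodes, $\|Z_j\|^2$ falls short of $2-2^{-j}$ by $\lambda_j^2/4$, and $\kappa_{j+1}$ restores exactly this amount.

For (b), assume the bound on $\kappa_j$. The odd vertices of $W_j$ are then within $25w_j/M^2$ of those of the regular polygon of radius $w_j$. So the edge length lies between $2w_j\sin(\pi/M)\ge6w_j/M$ and $7w_j/M$. Since $\lambda_j^2$ equals $\kappa_j$ plus the squared edge length, $\lambda_j^2\le99w_j^2/M^2$. This yields the bound on $\kappa_{j+1}$.

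For the regular polygon, the interpolation error is at most $5w_j/M^2$ and the second differences are at most $40w_j/M^2$. Adding the displacement of the odd vertices gives (c) and the first bound in (d). For $i\le j$, the second difference of $W_i$ with step $\Delta_j$ is either zero or $2^{i-j}$ times its second difference with step $\Delta_i$. The last bound follows from $\sum_{i\le j}4^{i-j}w_i^2\le2w_j^2$. □

The curve of interest is
$$X(t)=(1+\eta t,\ Z_\ell(t))\in\mathbb R^{2\ell+3}.$$
On $[0,1]$ it satisfies, with derivatives understood as one-sided,
$$\|X'(t)\|\le\frac{11}w,\qquad\eta\le\frac d{dt}\|X(t)\|^2\le3\eta, \tag{5}$$
$$\|X(t')-X(t)\|\ge\frac{5(t'-t)}w\qquad\text{if }\ 0\le t'-t\le\frac{w^2}{100}. \tag{6}$$
Indeed, $Z_\ell$ has speed at most $10/w$. By Lemma 3.1(a), the derivative of $\|Z_\ell\|^2$ is at most $\lambda_\ell^2/\Delta_\ell\le\eta/10$ in absolute value. This proves (5). The velocity of $W_\ell$ has norm at least $6/w$ and jumps by at most $90/(Mw)$ at each $\ell$-node. The interval in (6) contains at most $M/100+1$ such nodes, so the velocity changes there by at most $1/w$. This proves (6).

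### 3.2 The polytope

Introduce variables $g_j(k)$ for $0\le j\le\ell$ and $k\in\mathbb Z/2M\mathbb Z$. Let $Q$ be the polytope given by $g\ge0$, $\sum_kg_0(k)\le1$, and
$$g_j(k)+g_j(k+M)=g_{j+1}(2k)+\tfrac12g_{j+1}(2k-1)+\tfrac12g_{j+1}(2k+1) \tag{7}$$
for $0\le j<\ell$ and $0\le k<M$. With the notation $E_jF=\sum_{k=0}^{2M-1}g_j(k)F(k\Delta_j)$, the equations (7) say exactly that
$$E_jF=E_{j+1}F\qquad\text{for all }F\in\mathcal F_j. \tag{8}$$
In particular, all the $g_j$ have the same total mass.

Let $U\in\mathcal F_0$ be the function with $U(t)=t$ on $[0,1-1/M]$. Note that $0\le U\le1$. Define a linear map $T$ and a polytope $K$ by
$$Tg=\big(E_0(1+\eta U),\ E_0W_0,\ \dots,\ E_\ell W_\ell\big),\qquad K=T(Q).$$
The polytope $K$ lies in the ball of radius 2 about the origin.

It also contains $X(t)$ for $0\le t\le1-1/M$. To see this, write $t$ as a convex combination of two consecutive $j$-nodes, and let $g_j$ carry the two weights at the corresponding indices modulo $2M$. Both sides of (8) are then equal to $F(t)$, and $Tg=X(t)$.

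The next lemma rules out shortcuts. For linear forms close to a point of the curve, local optimality along the curve implies global optimality on $K$.

**Lemma 3.2.** *Let $\bar t\in[1/4,3/4]$ and $\|\bar x-X(\bar t)\|\le\nu w$. If $\bar t$ is a local maximizer of $t\mapsto\bar x^TX(t)$, then $X(\bar t)$ maximizes $x\mapsto\bar x^Tx$ on $K$.*

*Proof.* Write $\bar x=(\bar u,\bar z_0,\dots,\bar z_\ell)$ and $\alpha=2\eta\bar u$, so that $0<\alpha\le\nu$. Put
$$\psi_j(t)=2\bar z_j^TW_j(t)-w_j^2-\|\bar z_j\|^2,\qquad\Phi_j(t)=\alpha(t-\bar t)+\sum_{i\le j}\psi_i(t).$$
Then $\Phi_\ell(t)=2\bar x^TX(t)-\chi$ for a constant $\chi$, and
$$\Phi_j(t)=\alpha(t-\bar t)-\|Z_j(t)-(\bar z_0,\dots,\bar z_j)\|^2+\big[\|Z_j(t)\|^2-2+2^{-j}\big]. \tag{9}$$
The bracket vanishes at $j$-nodes. Define $V_j\in\mathcal F_j$ by $V_0=\alpha(U-\bar t)+\psi_0$ and
$$V_{j+1}(t)=\psi_{j+1}(t)+\max\{V_j(t),\,V_j(t+2^{-j-1})\}\qquad\text{at each $(j+1)$-node }t. \tag{10}$$

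*Step 1. Reduction to a bound on $V_\ell$.* Let $g\in Q$ have mass 1. By (10) and (8),
$$E_{j+1}V_{j+1}\ge E_{j+1}\psi_{j+1}+E_jV_j.$$
Summing these inequalities gives
$$2\bar x^TTg-\chi=\alpha E_0(U-\bar t)+\sum_{j=0}^\ell E_j\psi_j\ \le\ E_\ell V_\ell\ \le\ \max V_\ell.$$
Every point of $Q$ is a multiple, with factor in $[0,1]$, of a point of mass 1, and $\bar x^TX(\bar t)>0$. It is therefore enough to prove that
$$\max V_\ell\le\Phi_\ell(\bar t). \tag{11}$$

*Step 2. Estimates on $V_j$.* Call a $j$-node $t$ *near* if $|t-\bar t|\le2^{-j}/50$. Call it *far* if it is not congruent to a near node modulo $2^{-j}$. Put $S_j(t)=|\sin(\pi2^j(t-\bar t))|$. We prove by induction on $j$ that
$$V_j(t)=\Phi_j(t)\qquad\text{at near $j$-nodes}, \tag{12}$$
$$V_j(t)\le w_j^2\big(11\nu-4S_j(t)^2\big)\qquad\text{at all $j$-nodes}. \tag{13}$$

These statements have two consequences. Since $4\sin^2(\pi/50)>15\nu$, (13) gives
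$$V_j(t)\le-4\nu w_j^2\qquad\text{at far $j$-nodes}. \tag{14}$$
At near nodes, (12) and (9) give $V_j\le\nu w_j^2$. Hence $V_j\le\nu w_j^2$ everywhere.

Lemma 3.1(c) and the hypothesis on $\bar x$ give $\|W_j(t)-\bar z_j\|\ge2w_j(S_j(t)-\nu)$. So, at every $j$-node,
$$\psi_j(t)\ \le\ \kappa_j-\|W_j(t)-\bar z_j\|^2\ \le\ w_j^2\big(9\nu-4S_j(t)^2\big). \tag{15}$$
For $j=0$, (12) holds because $U(t)=t$ at near nodes, and (13) follows from (15) and $\alpha\le\nu$.

Assume (12) and (13) at level $j$. The maximum in (10) is at most $\nu w_j^2=2\nu w_{j+1}^2$, so (15) yields (13) at level $j+1$.

Next, let $t'$ be a near $j$-node. As $Z_j$ has speed at most $10/w_j$,
$$\|Z_j(t')-(\bar z_0,\dots,\bar z_j)\|\le w_j/5+\nu w\le w_j/4. \tag{16}$$
Thus $V_j(t')\ge-w_j^2$ by (12) and (9). The point $t'+2^{-j-1}$ is also a $j$-node, and (13) gives
$$V_j(t'+2^{-j-1})\le w_j^2\big(11\nu-4\cos^2(\pi/50)\big)\le-3w_j^2.$$
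A near $(j+1)$-node $t$ is either a near $j$-node or the midpoint of two consecutive near $j$-nodes. In both cases, the maximum in (10) equals $V_j(t)=\Phi_j(t)$. This proves (12) at level $j+1$.

*Step 3. Proof of (11).* By (9), (16) and Lemma 3.1(b),(d), the second difference of $\Phi_\ell$ at a near $\ell$-node is at most
$$-2\lambda_\ell^2+2\cdot\frac w4\cdot\frac{130w}{M^2}\ \le\ (-72+65)\frac{w^2}{M^2}\ <\ 0.$$
So the piecewise affine function $\Phi_\ell$ is concave on the interval $|t-\bar t|\le w^2/50$. Its local maximizer $\bar t$ is therefore a maximizer on that interval. By (12), $V_\ell\le\Phi_\ell(\bar t)$ at near nodes.

Finally, (9) gives $\Phi_\ell(\bar t)\ge-\nu^2w^2-\lambda_\ell^2/4\ge-\nu w^2$. By (14), $V_\ell\le\Phi_\ell(\bar t)$ at far nodes too. Since $V_\ell\in\mathcal F_\ell$, this proves (11). □

### 3.3 Projecting onto the polytope

**Proposition 3.3.** *Let $\theta>1$, $\omega=1-1/\theta$ and $\tau=\omega\eta w^2$. Suppose that $t\in[1/4,1/2]$ and $\|x-X(t)\|\le\tau/(1000w)$. Then*
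$$\Pi_K(\theta x)=X(t')\qquad\text{for some }t'\in[t+\tau/250,\ t+\tau].$$

*Proof.* Put $G(u)=\omega\|X(u)\|^2-\|X(u)-x\|^2$. Then $\|X(u)-\theta x\|^2+\theta G(u)$ does not depend on $u$. By (5), for $t\le u\le t+\tau/250$,
$$G'(u)\ \ge\ \omega\eta-\frac{22}w\Big(\frac{11\tau}{250w}+\frac\tau{1000w}\Big)\ =\ \frac{\omega\eta}{100}\ >\ 0.$$
By (5) and (6),
$$G(t+\tau)-G(t)\ \le\ \frac{\tau^2}{w^2}\big(3-4.999^2+0.001^2\big)\ <\ 0.$$
So $G$ attains its maximum on $[t,t+\tau]$ at an interior point $t'\ge t+\tau/250$. Set
$$\bar x=\frac{\theta x-X(t')}{\theta-1}=X(t')+\frac{x-X(t')}\omega.$$
By (5), $\|\bar x-X(t')\|\le12\eta w\le\nu w$.

The point $t'$ is a local minimizer of $\|X(u)-\theta x\|^2$. The signs of the one-sided derivatives show that it is a local maximizer of the piecewise affine function $\bar x^TX(u)$. By Lemma 3.2, $\theta x-X(t')$ is an outer normal to $K$ at $X(t')$. This characterizes the projection. □

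The point $x$ may lie slightly off the curve, but the projection lies exactly on it. For this reason, the approximation errors introduced below do not accumulate.

## 4 Slow runs on small data sets

### 4.1 From the polytope to the data

Let $e$ be the first coordinate vector of $\mathbb R^n$. Our data have the form
$$\mathcal A=\{Re,\,2Re\},\qquad\mathcal B=\{R\hat b_1,\dots,R\hat b_q\}, \tag{17}$$
where $R>0$ and the $\hat b_j$ are unit vectors different from $e$. The pair $(e,s)$ is a strict separator when $s<1$ is close to 1. The separators with $s>0$ are exactly the pairs $(x/\|x\|,1/\|x\|)$ with $x$ in
$$P=\{x\in\mathbb R^n:\ e^Tx\ge1,\ \ \hat b_j^Tx\le1\text{ for all }j\}. \tag{18}$$

For an integer $L\ge1$, put
$$K_L=\{1\}\times LK\times\{0\},\qquad X_L(t)=(1,LX(t),0),$$
where the last block has the $2M(\ell+1)$ coordinates of $Q$. The scale $L$ serves to shorten the steps when $\delta$ is much smaller than $w$.

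**Lemma 4.1.** *For each $\zeta\in(0,1/2)$ there are rational unit vectors $\hat b_1,\dots,\hat b_q$ different from $e$, with $q+2\le5M(\ell+1)$, such that $P$ is within Hausdorff distance $\zeta$ of $K_L$. These vectors, and a point of $P$ within $\zeta$ of $X_L(1/4)$, can be chosen with encoding length polynomial in $\ell+\log(L/\zeta)$.*

*Proof.* Choose a rational approximation $\hat T$ of $LT$ and a small rational $\beta_0\in(0,1/2]$ such that
$$\|(\hat Tg,\beta_0g)-(LTg,0)\|\le\zeta/3\qquad\text{for all }g\in Q.$$
Consider the polytope
$$P_0=\{(u,v):\ v\in\beta_0Q,\ \ u=\hat Tv/\beta_0\}.$$
Write each equation as two inequalities. Then $P_0$ is described by at most $5M(\ell+1)-2$ inequalities $f^Tz\le\beta$ with $\|f\|\ge1$. The mass constraint has $\beta=\beta_0$, and all the others have $\beta=0$.

Replace each zero right-hand side by a small rational $\beta_1\in(0,1/2]$, and call the resulting set $P_1$. By the standard error bound for linear systems [12, Theorem 10.5], each point of $P_1$ is within $H\beta_1$ of $P_0$, where $\log H$ is polynomial in the encoding length of the constraint matrix. Choose $\beta_1$ so that $H\beta_1\le\zeta/3$ and $3\beta_1^2\le\zeta/3$.

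To each inequality $f^Tz\le\beta$ of $P_1$, associate the rational unit vector
$$\hat b=\frac{(\|f\|^2-\beta^2,\ 2\beta f)}{\|f\|^2+\beta^2}\ne e.$$
For $x=(1+a,z)$ with $a\ge0$, the condition $\hat b^Tx\le1$ reads
$$f^Tz\le\beta-a\,\frac{\|f\|^2-\beta^2}{2\beta}.$$
Adding the two conditions that come from one equation gives $a\le3\beta_1^2$. Therefore
$$\{1\}\times P_1\ \subseteq\ P\ \subseteq\ [1,1+\zeta/3]\times P_1,$$
which proves the distance bound. The required point is $(1,\hat Tg,\beta_0g)$, where $g$ is the $0$-$1$ vector that represents $X(1/4)$. All the choices above need only polynomially many bits. □

Both $P$ and $K_L$ lie in the ball of radius $3L$. Given $\omega_0\in(0,1/L)$ and $\theta_1>1$, set
$$r=\frac{L\omega_0\eta w}{1000},\qquad\zeta=\frac{r^2}{12L\theta_1}, \tag{19}$$
and take $P$ from Lemma 4.1. We say that a point $x\in P$ *has position $t$* if $\|x-X_L(t)\|\le r$. Since $\|X(t)\|^2\ge1.9$ for $t\ge0$, such a point satisfies $L\le\|x\|\le3L$.

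**Lemma 4.2.** *Let $x\in P$ have position $t\in[1/4,1/2]$. Let $1<\theta\le\theta_1$ and $\omega=1-1/\theta\ge\omega_0$. Then $x'=\Pi_P(\theta x)$ has a position $t'\in(t,\,t+\omega\eta w^2]$, and*
$$\frac{\|x'\|}{\|x\|}\le1+\frac\omega2,\qquad\left\|\frac{x'}{\|x'\|}-\frac x{\|x\|}\right\|\ge\frac{\omega\eta w}{250}.$$

*Proof.* Put $\tau=\omega\eta w^2$, so that $r\le L\tau/(1000w)$. Proposition 3.3, applied to the middle block of $x/L$, shows that $x''=\Pi_{K_L}(\theta x)$ equals $X_L(t')$ with $\tau/250\le t'-t\le\tau$.

The variational inequalities of the two projections and the Hausdorff bound give
$$(\theta x-x')^T(x''-x')\le\zeta\|\theta x-x'\|,\qquad(\theta x-x'')^T(x'-x'')\le\zeta\|\theta x-x''\|.$$
Adding them yields $\|x'-x''\|^2\le12L\theta_1\zeta=r^2$. So $x'$ has position $t'$.

By (5), $\|x'-x\|\le11L\tau/w+2r\le L\omega/2$. This proves the first inequality. By (6) and (5),
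$$\|x'-x\|\ge\frac{5L(t'-t)}w-2r,\qquad\big|\|x'\|-\|x\|\big|\le\frac{L(t'-t)}w+2r.$$
Hence
$$3L\left\|\frac{x'}{\|x'\|}-\frac x{\|x\|}\right\|\ \ge\ \|x'-x\|-\big|\|x'\|-\|x\|\big|\ \ge\ \frac{4L\tau}{250w}-4r\ \ge\ \frac{3L\tau}{250w}.$$
This proves the second inequality. □

### 4.2 The proximal step as a projection

**Lemma 4.3.** *One can choose an integer $R$ in (17), with $\log R$ polynomial in the encoding length of the $\hat b_j$, so that the following holds. Let $x\in P$, $\|x\|\ge L$ and $\bar y=x/\|x\|$. Then solving (1) and restoring feasibility produces the separator $(x'/\|x'\|,1/\|x'\|)$, where $x'=\Pi_P(\theta x)$ and*
$$1+\frac\gamma{3\varrho L}\ \le\ \theta\ \le\ \Big(1+\frac{2\gamma}{\varrho L}\Big)\frac{\|x'\|}{\|x\|}. \tag{20}$$

*Proof.* Put $\bar s=1/\|x\|\le1/L$. Let $(\tilde y,\tilde s)$ minimize $\gamma s+\frac\varrho2\|y-\bar y\|^2$ subject to $\bar y^Ty=1$ and
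$$s\ge0,\qquad e^Ty\ge s,\qquad\hat b_j^Ty\le s\ \text{ for all }j. \tag{21}$$
Write $d=\|\tilde y-\bar y\|$. Since $(\bar y,\bar s)$ is feasible,
$$\gamma\tilde s+\varrho d^2/2\le\gamma\bar s. \tag{22}$$
Since $P$ is bounded and $\tilde y\ne0$, one has $\tilde s>0$. Thus $x'=\tilde y/\tilde s$ belongs to $P$, and $\tilde s\ge1/\|x'\|\ge1/(3L)$.

The KKT conditions provide a scalar $\sigma$ and nonnegative multipliers $\alpha,\beta_j$, supported on the active constraints, such that
$$v:=\sum_j\beta_j\hat b_j-\alpha e=\sigma\bar y-\varrho(\tilde y-\bar y),\qquad\sum_j\beta_j-\alpha=\gamma. \tag{23}$$
Complementary slackness gives $v^T\tilde y=\gamma\tilde s$, so $\sigma=\gamma\tilde s+\varrho d^2$. By (22),
$$\frac{\gamma}{3L}\le\sigma\le\frac{2\gamma}{L},\qquad1\le\frac{\bar s}{\tilde s}\le\frac{\|x'\|}{\|x\|}.$$
The vector $v$ is an outer normal to $P$ at $x'$, and
$$v=\varrho\tilde s(\theta x-x')\qquad\text{with}\qquad\theta=\Big(1+\frac\sigma\varrho\Big)\frac{\bar s}{\tilde s}.$$
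Hence $x'=\Pi_P(\theta x)$, and (20) holds.

It remains to compare this constrained problem with (1). One has $\|v\|\le2\gamma+\sqrt{2\gamma\varrho}$. By Carathéodory's theorem, the multipliers in (23) can be supported on a linearly independent subfamily of the active vectors $(\hat b_j,1)$ and $-(e,1)$. Cramer's rule then bounds them by an integer $R>\gamma$ of the stated size, independent of $x$. For this $R$,
$$h(y,s)\ \ge\ \gamma s+\alpha(s-e^Ty)+\sum_j\beta_j(\hat b_j^Ty-s)\ =\ v^Ty \tag{24}$$
for all $(y,s)$, with equality at $(\tilde y,\tilde s)$. By (23), $\tilde y$ is the unique minimizer of $v^Ty+\frac\varrho2\|y-\bar y\|^2$ on the hyperplane $\bar y^Ty=1$. So $(\tilde y,\tilde s)$ solves (1), and every solution has the same first component.

Finally, some $\beta_j$ is positive by (23), so $\hat b_j^Tx'=1$ for that $j$. Since $R>\gamma$, the unique minimizer of $h(x'/\|x'\|,\cdot)$ is $1/\|x'\|$. □

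### 4.3 Proof of Theorem 1.2

The upper bound was proved in Section 2. For the lower bound, put
$$m_0=10M,\qquad c_0=\frac\gamma{3\varrho+\gamma},\qquad c_1=\frac{c_0\eta}{250}.$$
Assume that $m\ge m_0$ and $\delta\le c_1/2$. Let $\ell\ge0$ be the largest integer such that $5M(\ell+1)\le m$ and $c_1w\ge2\delta$. By maximality,
$$\frac1w\ge\min\Big\{\frac{2^{m/m_0}}2,\ \frac{c_1}{3\delta}\Big\}. \tag{25}$$
Set
$$L=\Big\lfloor\frac{c_1w}{2\delta}\Big\rfloor,\qquad\omega_0=\frac{c_0}L,\qquad\theta_1=3\Big(1+\frac{2\gamma}\varrho\Big).$$
Construct the data from (19) and Lemmas 4.1 and 4.3. They consist of at most $m$ points. The quantities $\ell$, $\log L$ and $\log(1/\zeta)$ are all $O(\log(1/\delta))$.

Take the rational point given by Lemma 4.1, and let $x_0$ be the farthest point of $P$ on its ray from the origin. The first coordinate lies in $[1,1+\zeta]$ throughout $P$, so
$$\|x_0-X_L(1/4)\|\le\zeta+3L\zeta\le r.$$
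Thus $x_0$ has position $1/4$. Start the method at $y_0=x_0/\|x_0\|$. Some constraint $\hat b_j^Tx\le1$ is active at $x_0$, so $s_0=1/\|x_0\|$. The initial cost lies in $[\gamma/(3L),\gamma]$ and exceeds $\varepsilon$ when $\delta$ is small. Property (b) holds by construction.

Suppose that the current iterate comes from a point $x\in P$ with position $t\in[1/4,1/2]$. By (20), one has $\theta\le\theta_1$ and $\omega=1-1/\theta\ge\omega_0$. So Lemma 4.2 applies, and the axis moves by at least
$$\frac{\omega_0\eta w}{250}=\frac{c_1w}L\ge2\delta.$$
The quantity $\|\tilde y-\bar y\|$ is the tangent of the angle between the two axes, so it is at least their distance. The iteration is therefore nonterminal, and it ends at a separator.

Moreover, (20) and Lemma 4.2 give
$$1-\omega=\frac1\theta\ \ge\ 1-\frac{2\gamma}{\varrho L}-\frac\omega2,$$
that is, $\omega\le4\gamma/(\varrho L)$. The position thus increases by at most $4\gamma\eta w^2/(\varrho L)$. Before it exceeds $1/2$, the method performs at least
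$$\frac{\varrho L}{16\gamma\eta w^2}\ \ge\ \frac{\varrho c_1}{64\gamma\eta}\cdot\frac1{w\delta}$$
nonterminal iterations. Together with (25), this proves the lower bound in (2).

The cost $\gamma/\|x\|$ never increases, so Lemma 4.3 also applies to all later iterations. This proves (a). □

## 5 The DC approach and the projected gradient method

The other method in [3, Section 4.1] penalizes the constraint $\|y\|^2\ge1$ with a parameter $\rho$ and applies the DC algorithm. For the decomposition used there, the iterate that follows $(\bar y,\bar s)$ solves
$$\text{minimize }\ h(y,s)+\rho\max\{0,\|y\|^2-1\}-2\rho\,\bar y^Ty\quad\text{on }\mathbb R^n\times[0,1]. \tag{26}$$
This method follows the same ridge.

**Theorem 5.1.** *Fix $\rho\ge\gamma>0$. There is $c>0$ such that, for all $m\ge m_0$ and all sufficiently small $\delta$, the iteration (26) has a run on at most $m$ data points with*
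$$\|y_{k+1}-y_k\|>\delta\qquad\text{for all }\ k<c\min\{\delta^{-2},\,2^{m/m_0}\delta^{-1}\}.$$
*The run is determined by its initial point and has properties (a) and (b) of Theorem 1.2.*

*Proof.* One only needs a substitute for Lemma 4.3. Keep the meaning of $x,\bar y,\bar s$. Let $(y',s')$ minimize $\gamma s-2\rho\bar y^Ty$ subject to (21) and $\|y\|\le1$, and call the optimal value $-\mu$. Comparison with $(\bar y,\bar s)$ gives
$$\rho\ \le\ 2\rho-\gamma\bar s\ \le\ \mu\ \le\ 2\rho-\gamma s'. \tag{27}$$
As the optimal value is negative, homogeneity forces $\|y'\|=1$. Hence $0<s'\le\bar s$ and $x'=y'/s'\in P$.

The KKT conditions give
$$v:=\sum_j\beta_j\hat b_j-\alpha e=2\rho\bar y-\mu y',\qquad\sum_j\beta_j-\alpha=\gamma.$$
Here the multiplier of the ball constraint is identified as $\mu$ by taking the inner product with $y'$. Thus $x'=\Pi_P(\theta x)$ with $\theta=2\rho\bar s/(\mu s')$, and (27) yields
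$$1+\frac\gamma{6\rho L}\ \le\ \theta\ \le\ \Big(1+\frac\gamma{\rho L}\Big)\frac{\|x'\|}{\|x\|}.$$
This is (20) with $\varrho=2\rho$.

Since $\|v\|\le4\rho$, one can choose $R$ as before so that (24) holds, with equality at $(y',s')$. As $0<\mu\le2\rho$, the cost in (26) is at least
$$v^Ty+\frac\mu2(\|y\|^2-1)-2\rho\bar y^Ty,$$
again with equality at $(y',s')$. This quadratic function has the unique minimizer $y'$. Also, $s'$ is the unique minimizer of $h(y',\cdot)$, because some $\beta_j$ is positive and $R>\gamma$. So $(y',s')$ is the unique solution to (26). The argument of Section 4.3 now applies with $\varrho=2\rho$. □

The construction also has a consequence for quadratic programming in general.

**Corollary 5.2.** *Fix $0<\alpha_-\le\alpha_+$. There is $c>0$ with the following property. For every sufficiently small $\delta$, there are a rational polytope $P$ with $O(\log(1/\delta))$ facets, contained in the ball of radius 3, and a point $x_0\in P$ such that every projected gradient sequence*
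$$x_{k+1}=\Pi_P(x_k+\alpha_kx_k),\qquad\alpha_k\in[\alpha_-,\alpha_+],$$
*for the maximization of $\frac12\|x\|^2$ on $P$ satisfies $\|x_{k+1}-x_k\|>\delta$ for all $k<c\delta^{-2}$.*

*Proof.* Take $L=1$, $\omega_0=\alpha_-/(1+\alpha_-)$ and $\theta_1=1+\alpha_+$. Let $\ell$ be the largest integer with $\omega_0\eta w/250\ge2\delta$, and let $x_0$ have position $1/4$. Lemma 4.2 applies to at least $1/(4\eta w^2)$ consecutive steps. Since normalization is nonexpansive outside the open unit ball, each of these steps has length at least $2\delta$. □

The order $\delta^{-2}$ in Corollary 5.2 is the largest possible, because every such sequence satisfies $\|x_{k+1}\|^2-\|x_k\|^2\ge\|x_{k+1}-x_k\|^2$.
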